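\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\begin{proof}}{\end{proof}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xt}{\mathcal{X}_{\mathrm{t}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Turnpike behavior without stability:\\ a parameter threshold in the identification of hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether simulation error minimization (SEM) with a fixed, wrong initial state can reproduce the outputs of SEM with a free initial state when the system does not forget where it started. We consider smooth model classes on a compact state set that contain the true system, and $S$ independent records of length $N$ with i.i.d.\ inputs. The true system is assumed to have a stationary density, an ergodic two-point motion, and finite, non-zero Lyapunov exponents, of which $k$ are positive. For noise-free data and almost every fixed initial state, we show that the mean-square discrepancy between the two optimal output sequences tends to zero if the parameter sensitivities have $Sk$ exponentially growing singular values. Conversely, for identifiable models with fewer than $Sk$ parameters, it stays bounded away from zero. Under identifiability and an accessibility or genericity condition, the threshold is therefore exactly $Sk$ parameters. If, in addition, the system is uniformly hyperbolic with $k\geq1$, then above the threshold the cumulative squared discrepancy has exact order $\log N$, with an explicit constant for $k=1$. When the state is measured, this order persists under small, bounded, independent zero-mean noise. All results concern global minimizers.
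\end{abstract}

\section{Introduction}

In simulation error minimization (SEM), a state-space model is fitted by simulating it along the recorded inputs and comparing the result with the recorded outputs. Every record needs an initial state for this simulation. Optimizing over these states is expensive, so they are often fixed in advance or supplied by an encoder \cite{Forgione,Beintema}. It is then natural to ask when this shortcut changes the fitted outputs.

Schiller and M\"uller \cite{SM} formulated this question as a turnpike problem. Their cumulative turnpike property states that the accumulated discrepancy between the optimal outputs for fixed and for free initial state is bounded independently of the record length. They characterize it through coercivity and dissipativity under a cost reachability condition, which they derive from incremental output stability of the model class. The related analyses of truncated backpropagation in \cite{Burnin,Gradient} also rest on exponential forgetting, and weaker conditions for turnpike behavior are left as future work in \cite{SM}.

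Without forgetting, a fixed initial state appears hopeless. If the true system has a positive Lyapunov exponent, then even the true parameter produces wrong outputs from a wrong initial state, and the SEM cost becomes very irregular \cite{Ribeiro,Mikhaeil}. In optimal control, however, reachability does not require stability. It also follows from controllability. In SEM the only available control is the parameter vector, which is constant in time and must stay close to its true value. We show that for hyperbolic systems this control can suffice, and we determine how many parameters it takes.

Several ingredients come from the theory of dynamical systems. Directing a chaotic orbit to a target by a tiny parameter change is the targeting idea of Shinbrot, Ott, Grebogi, and Yorke \cite{SOGY}. Shadowing by orbits of nearby parameters was studied by Nusse and Yorke \cite{NY}, and shadowing for non-uniformly hyperbolic systems goes back to Katok \cite{Katok}. Piantadosi \cite{Piantadosi} illustrated that one real number in a chaotic model can encode a whole dataset. Our converse is in the spirit of data-rate theorems \cite{NE} and uses Yomdin's reparametrization method \cite{Yomdin,Gromov}. On the statistical side, McGoff and Nobel \cite{MN} relate the consistency of trajectory fitting with \emph{free} initial state to the entropy of the model class. To our knowledge, the effect of \emph{fixing} the initial state on the SEM solution has not been determined for systems with positive exponents.

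\paragraph{Contributions.}
We consider $S$ independent records generated by a member of a smooth model class with $d$ parameters. The true system satisfies the ergodicity and hyperbolicity conditions in Assumptions~\ref{ass:erg}--\ref{ass:pair} and has $k$ positive Lyapunov exponents. No stability is required of any model. For noise-free data, almost every fixed initial state, and identifiable models that satisfy one of the conditions of Section~\ref{sec:suff}, the cumulative squared output discrepancy $E_N$ behaves almost surely as follows:
\begin{center}
\begin{tabular}{ll}
$k=0$: & $E_N$ is bounded;\\
$0<Sk\leq d$: & $E_N$ grows at least logarithmically, but $E_N/N\to0$;\\
$Sk>d$: & $E_N$ grows linearly.
\end{tabular}
\end{center}
In the middle regime, $E_N$ has exact order $\log N$ if the hyperbolicity constant has a finite moment, and in particular if the system is uniformly hyperbolic. These results are stated in Section~\ref{sec:main}. The obstruction in the last regime extends to smooth encoders that read a finite window of noisy data. Measurement noise in the records is treated in Section~\ref{sec:noise}, and Section~\ref{sec:ex} contains two examples.

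\paragraph{Notation.}
Intervals of indices consist of integers. The singular values of a matrix $A$ are $s_1(A)\geq s_2(A)\geq\dots$, continued by zeros. States lie in $\mathbb{X}=\R^{n_1}\times(\R/\mathbb{Z})^{n_2}$ with $n=n_1+n_2$, so some components may be angles. For states, $x-x'$ denotes a shortest difference vector, and local computations are carried out in $\R^n$. Densities refer to Lebesgue measure, and ``a.s.'' stands for ``almost surely''.

\section{Problem setting}

In this section, we describe the model class and the data, and we introduce the two SEM problems to be compared.

\subsection{Preliminaries}\label{sec:prelim}

We consider models
\begin{equation}\label{eq:sys}
x^+=f(x,u;\theta),\qquad y=h(x,u;\theta),
\end{equation}
where $f$ and $h$ are $C^\infty$ on $\mathbb{X}\times\R^m\times\R^d$. There are compact sets $\X$, $\mathcal{U}$, $\Theta$ with $f(\X,\mathcal{U};\Theta)\subseteq\X$. We write $x_j(x,\theta,U)$ and $y_j(x,\theta,U)$ for the state and output at time $j$ that result from the initial state $x$ and the inputs $U=(u_j)_{j\geq0}$. The true system is \eqref{eq:sys} with a parameter $\theta^\circ$ in the interior of $\Theta$.

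\begin{ass}[Ergodic experiment]\label{ass:erg}
The inputs are i.i.d.\ with law $\nu$ on $\mathcal{U}$. The true system has an ergodic stationary law $\mu$ on $\X$ with a density. The true initial state has law $\mu$ and is independent of the inputs.
\end{ass}

Let $z=(x^\circ_j,u_j)_{j\in\mathbb{Z}}$ be the two-sided stationary extension of the true process, $y^\circ_j$ its outputs, and $\tau$ the time shift. Denote by $A_j$ and $B_j$ the derivatives $\partial_xf$ and $\partial_\theta f$ at $(x_j^\circ,u_j;\theta^\circ)$. There is a constant $c_0\geq1$ such that $\|B_j\|\leq c_0$ and, for $\|\xi\|,\|\vartheta\|\leq1$,
\begin{equation}\label{eq:taylor}
f(x^\circ_j+\xi,u_j;\theta^\circ+\vartheta)=x^\circ_{j+1}+A_j\xi+B_j\vartheta+R_j,\qquad
\|R_j\|\leq c_0(\|\xi\|^2+\|\vartheta\|^2).
\end{equation}
Let $\Phi(j,i)=A_{j-1}\cdots A_i$ for $j\geq i$. The Lyapunov exponents are the a.s.\ constant limits $\chi_i=\lim_{j\to\infty} j^{-1}\log s_i(\Phi(j,0))$, $i\in[1,n]$.

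\begin{ass}[Hyperbolicity]\label{ass:hyp}
The function $\log|\det A_0|$ is integrable, and no $\chi_i$ is zero.
\end{ass}

We denote by $k$ the number of positive exponents and set $\Phi(i,j)=\Phi(j,i)^{-1}$. A function $R\geq 0$ of $z$ is \emph{tempered} if it is finite and $\log^+R(\tau^jz)=o(|j|)$ a.s. We use the following form of the multiplicative ergodic theorem \cite[Secs.~3.4 and 4.3]{Arnold}. There are projections $P_j=P(\tau^jz)$ of rank $k$ with $A_jP_j=P_{j+1}A_j$. The kernel of $P_j$ consists of the vectors whose forward iterates decay exponentially. The suprema over $j\geq0$ of
\begin{equation}\label{eq:met}
e^{aj}\|\Phi(-j,0)P_0\|,\qquad e^{a'j}\|\Phi(j,0)(I-P_0)\|,\qquad e^{-a''j}\|\Phi(j,0)\|
\end{equation}
are tempered whenever $a<\chi_k$, $a'<-\chi_{k+1}$, and $a''>\chi_1$. A condition is void if the corresponding projection vanishes.

Throughout, we fix $b\in(0,\min_i|\chi_i|)$ and define the hyperbolicity constant
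\[
K(z):=\sup_{j\geq0}\,e^{bj}\max\{\|\Phi(j,0)(I-P_0)\|,\ \|\Phi(-j,0)P_0\|\}\geq1,\qquad K_j:=K(\tau^jz).
\]
The system is called \emph{uniformly hyperbolic} if $K$ is essentially bounded. The Green's function $G(j,i)$ equals $\Phi(j,i)(I-P_i)$ for $j\geq i$ and $-\Phi(j,i)P_i$ for $j<i$. It satisfies
\begin{equation}\label{eq:green}
\|G(j,i)\|\leq K_ie^{-b|j-i|},\qquad
G(j+1,i+1)-A_jG(j,i+1)=\begin{cases}I,&i=j,\\0,&i\neq j.\end{cases}
\end{equation}

\subsection{System identification}

The data consist of $S$ independent repetitions of the experiment, each observed on $[0,N]$. The number $S$ is fixed and $N\to\infty$. Records are distinguished by a superscript $s$, which we drop when only one record is involved. For $X=(x^1,\dots,x^S)\in\X^S$, let $Y(X,\theta)$ be the vector of all outputs $y_j(x^s,\theta,U^s)$ with $s\in[1,S]$ and $j\in[0,N]$. The true outputs are $Y^\circ=Y(X_0^\circ,\theta^\circ)$, and the measured outputs are $Y^{\mathrm d}=Y^\circ+e$ with a disturbance vector $e$. With $J(X,\theta)=\|Y(X,\theta)-Y^{\mathrm d}\|^2$, the SEM problems with free and with fixed initial states are
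\begin{equation}\label{eq:sem}
V^*=\min_{X\in\X^S,\ \theta\in\Theta}J(X,\theta),\qquad V'(\bar X)=\min_{\theta\in\Theta}J(\bar X,\theta).
\end{equation}
Let $Y^*$ and $Y'$ be the outputs of global minimizers of these two problems. Our results hold for every choice of minimizers, and in particular for the closest ones considered in \cite{SM}.

\section{The turnpike phenomenon without stability}

We introduce the turnpike notions in Section~\ref{sec:tp} and the system properties that replace stability in Section~\ref{sec:prop}. The main results follow in Section~\ref{sec:main}, and Section~\ref{sec:noise} addresses persistent noise.

\subsection{Turnpike characterization}\label{sec:tp}

Define the cumulative squared discrepancy and the tracking cost
\[
E_N:=\|Y'-Y^*\|^2,\qquad W_N:=\min_{\theta\in\Theta}\|Y(\bar X,\theta)-Y^\circ\|^2 .
\]
Boundedness of $E_N$ is the cumulative turnpike property of \cite{SM} with a quadratic gauge, for the given data and initial states. That property, with any gauge, implies the cardinality turnpike property \cite[Prop.~1]{SM}. Under the latter, the number of output discrepancies exceeding any given $\eps>0$ is bounded in $N$. We also need the following notions.

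\begin{defn}[Average and logarithmic turnpike]
Problem \eqref{eq:sem} has the \emph{average turnpike property} if $E_N/N\to0$, and the \emph{logarithmic turnpike property} if $E_N=O(\log N)$.
\end{defn}

Optimality gives $\|Y^*-Y^{\mathrm d}\|\leq\|e\|$ and $\|Y'-Y^{\mathrm d}\|\leq\sqrt{W_N}+\|e\|$, while $\|Y'-Y^\circ\|\geq\sqrt{W_N}$ by definition. Hence, for every disturbance,
\begin{equation}\label{eq:EW}
\big|\sqrt{E_N}-\sqrt{W_N}\big|\leq2\|e\| .
\end{equation}
For noise-free data, $E_N=W_N=V'(\bar X)-V^*$. We therefore state the main results for $W_N$. By \eqref{eq:EW}, their growth estimates also apply to $E_N$ under disturbances of bounded energy.

\subsection{Related system-theoretic properties}\label{sec:prop}

Let $\bar z=(\bar x_j,\bar u_j)_{j\in\mathbb{Z}}$ be a second copy of $z$ with $\bar u_j=u_j$ for $j\geq0$, whose past $((\bar x_j)_{j\leq0},(\bar u_j)_{j<0})$ is independent of $z$. Quantities evaluated along $\bar z$ carry a bar. For $j\geq0$, the outputs $\bar y_j$ are those of the true model started from a wrong initial state. The past of $\bar z$ only serves to define the projections $\bar P_j$ and the associated constants.

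\begin{ass}[Ergodic two-point motion]\label{ass:pair}
The empirical measures of $(x_j^\circ,\bar x_j)_{j\in[0,N]}$ converge weakly, a.s., to a deterministic probability measure $\mu_2$.
\end{ass}

This holds if the two trajectories converge to each other. It also holds if the Markov chain $(x_j^\circ,\bar x_j)$ has an ergodic stationary law with respect to which $\mu\otimes\mu$ is absolutely continuous. It excludes, for instance, a system that alternates between two separated regions. The mean-square output error caused by a wrong initial state is
\[
D:=\iint\|h(x,u;\theta^\circ)-h(x',u;\theta^\circ)\|^2\,d\nu(u)\,d\mu_2(x,x').
\]

We call $\bar x\in\X$ \emph{typical} if the almost sure statements of Section~\ref{sec:prelim} for $\bar z$, and those of Lemma~\ref{lem:meet} in the appendix, remain almost sure conditionally on $\bar x_0=\bar x$. By Fubini's theorem, under Assumptions~\ref{ass:erg}--\ref{ass:pair} the set $\Xt$ of typical states has $\mu(\Xt)=1$. It does not depend on how the true system is embedded in a model class. For $\bar X\in\Xt^S$, we work with these conditional laws, independently for each record.

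The next property expresses that the parameters can act on all unstable directions. Let $\Xi^s_j=\partial_\theta x_j(\bar x^s,\theta^\circ,U^s)$, and stack these matrices into $\Xi_j\in\R^{Sn\times d}$.

\begin{defn}[Rank condition]\label{def:rank}
For $k\geq1$, the \emph{rank condition} holds if
\[
\limsup_{j\to\infty}\ j^{-1}\log s_{Sk}(\Xi_j)>0 .
\]
\end{defn}

The rank condition requires $d\geq Sk$. Section~\ref{sec:suff} gives conditions under which this inequality is also sufficient. Our lower bounds rely on the following assumption.

\begin{ass}[Identifiability]\label{ass:id}
Let $\kappa_l(z)$ be the largest $\kappa\geq0$ such that, for all $(x,\theta)\in\X\times\Theta$,
\[
\sum_{j=0}^l\|y_j(x,\theta,U)-y_j^\circ\|^2\geq\kappa\,(\|x-x_0^\circ\|^2+\|\theta-\theta^\circ\|^2).
\]
Almost surely, $\kappa_l(z)>0$ for some $l$, which may depend on $z$.
\end{ass}

\begin{lem}\label{lem:id}
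Let Assumptions~\ref{ass:erg} and \ref{ass:id} hold and let $\eta\in(0,1)$. There is a constant $C_\eta$ such that, a.s.\ for all large $N$, some set $I_N\subseteq[0,N]$ omitting at most $\eta N$ indices satisfies
\[
\sum_{j\in I_N}\big(\|X_j-X_j^\circ\|^2+\|\theta-\theta^\circ\|^2\big)\leq C_\eta\|Y(X,\theta)-Y^\circ\|^2
\]
for all $(X,\theta)\in\X^S\times\Theta$, where $X_j$ denotes the stacked states generated by $(X,\theta)$.
\end{lem}
\begin{pf}
Since $\kappa_l$ is non-decreasing in $l$, there are $l$ and $\kappa>0$ with $\Prob(\kappa_l<\kappa)<\eta/(2S)$. Let $I_N$ consist of those $j\leq N-l$ for which $\kappa_l(\tau^jz^s)\geq\kappa$ for all $s$. Birkhoff's theorem bounds the number of omitted indices. Summing the defining inequality over $s$ and $j\in I_N$ gives the claim with $C_\eta=(l+1)/\kappa$.
\end{pf}

\subsection{Growth rates and the parameter threshold}\label{sec:main}

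Let $\Lambda_N:=\max_s\max_{j\in[0,N]}\log K_j^s$. Temperedness gives $\Lambda_N=o(N)$ a.s. If $\mathbb{E}K^\gamma<\infty$ for some $\gamma>0$, then $\Lambda_N=O(\log N)$ a.s.\ by the Borel--Cantelli lemma. In the uniformly hyperbolic case, $\Lambda_N$ is bounded.

\begin{thm}[Turnpike without stability]\label{thm:pos}
Let Assumptions~\ref{ass:erg}--\ref{ass:pair} hold and let $\bar X\in\Xt^S$. Then the following statements hold a.s.
\begin{enumerate}[a)]
\item If $k=0$, then $\sup_NW_N<\infty$.
\item If $k\geq1$ and the rank condition holds, then
\[
\limsup_{N\to\infty}\frac{W_N}{\log N+4\Lambda_N}\leq\frac{SD}{2\chi_k}.
\]
In particular, $W_N/N\to0$.
\item If $k\geq1$ and Assumption~\ref{ass:id} holds, then $D>0$ and
\[
\liminf_{N\to\infty}\frac{W_N}{\log N}\geq\frac{SD}{2\chi_1}.
\]
Moreover, for noise-free data, neither the cumulative nor the cardinality turnpike property holds.
\end{enumerate}
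\end{thm}

Theorem~\ref{thm:pos} is proven in Appendix~\ref{app:pos}. For a uniformly hyperbolic system with $\chi_1=\chi_k$, the bounds in b) and c) coincide and give
\begin{equation}\label{eq:sharp}
W_N\sim\frac{SD}{2\chi_1}\log N .
\end{equation}
The mechanism is as follows. A parameter change of size $e^{-\chi_1T}$ has an effect of order one at time $T$. If the simulated and the true trajectory happen to be close at that time, the change can be chosen so that they remain close afterwards. This imposes $k$ equations per record. The price per record is about $DT$ before time $T$ and of order $Ne^{-2\chi_1T}$ after it, which suggests $T\approx\log N/(2\chi_1)$.

For noise-free data and identifiable models, Lemma~\ref{lem:id} shows that the optimal parameter $\theta'$ for the fixed initial states satisfies $\|\theta'-\theta^\circ\|^2=O(W_N/N)$. It is therefore consistent in case b).

Counting equations suggests that this construction needs $Sk$ parameters. The count alone does not rule out the average turnpike property, because a model may lose the true trajectory many times and find it again. The next theorem excludes this possibility for any smooth way of choosing initial states and parameters.

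\begin{thm}[Too few decision variables]\label{thm:neg}
Let Assumptions~\ref{ass:erg}, \ref{ass:hyp}, and \ref{ass:id} hold with $k\geq1$. There is a constant $c>0$ such that, for every $q<Sk$ and every $C^\infty$ map $\sigma:[0,1]^q\to\mathbb{X}^S\times\R^d$,
\[
\liminf_{N\to\infty}\ \frac1N\inf\big\{\|Y(\sigma(t))-Y^\circ\|^2 \ \big|\ \sigma(t)\in\X^S\times\Theta\big\}\geq c\qquad\text{a.s.}
\]
The map $\sigma$ does not depend on $N$. It may depend measurably on the inputs and on further random data, provided that the conditional law of $X_0^\circ$ given all of these has a density. In particular, if $d<Sk$, then $\liminf_NW_N/N\geq c$ a.s.\ for every $\bar X\in\X^S$.
\end{thm}

Theorem~\ref{thm:neg} is proven in Appendix~\ref{app:neg}. Its last statement follows by letting $\sigma$ map $[0,1]^d$ affinely onto the product of $\{\bar X\}$ and a cube containing $\Theta$.

\begin{rem}[Encoders]
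Suppose that the initial states are supplied by an encoder that is smooth in its weights and reads a finite window of past inputs and outputs, the latter corrupted by independent noise with a density. By Bayes' rule, the conditional law of the state at the start of the window is absolutely continuous with respect to $\mu$. Since $\det A_j\neq0$ a.s., the conditional law of $X_0^\circ$ has a density as well. Theorem~\ref{thm:neg} thus applies when the weights range over a bounded set. However small the noise is, the true outputs cannot be tracked on average if model and encoder together have fewer than $Sk$ trainable weights.
\end{rem}

\subsection{On persistent measurement noise}\label{sec:noise}

If $\limsup_N\|e\|^2/N\leq\varsigma^2$, then \eqref{eq:EW} gives $\limsup_NE_N/N\leq4\varsigma^2$ in the situation of Theorem~\ref{thm:pos}b). In that of Theorem~\ref{thm:neg} with $d<Sk$, it gives $\liminf_NE_N/N\geq(\sqrt c-2\varsigma)^2$ whenever $2\varsigma<\sqrt c$. The two regimes therefore remain separated under any disturbance of small power.

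More is true for uniformly hyperbolic systems. We say that \emph{the state is measured} if $h$ depends only on $x$ and $\|x-x'\|\leq C\|h(x)-h(x')\|$ on $\X$ for some constant $C$.

\begin{prop}[Small persistent noise]\label{prop:noise}
Let Assumptions~\ref{ass:erg}--\ref{ass:id} hold with $k\geq1$, and let $\bar X\in\Xt^S$. Suppose that the system is uniformly hyperbolic and that the state is measured. There is $\bar e>0$ with the following property. If the disturbances $e_j^s$ have zero mean, are independent of each other and of the true trajectories, and satisfy $\|e_j^s\|\leq\bar e$, then a.s.\ $W_N/4\leq E_N\leq6W_N$ for all large $N$.
\end{prop}
\begin{pf}
Here $C$ denotes deterministic constants that do not depend on $N$ or $\bar e$. For any $(X,\theta)\in\X^S\times\Theta$, let $\Delta=Y(X,\theta)-Y^\circ$, $\vartheta=\theta-\theta^\circ$, and $\xi_j=x_j-x_j^\circ$. By Lemma~\ref{lem:id} and since the state is measured,
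$\sum_{s,j}(\|\xi_j^s\|^2+\|\vartheta\|^2)\leq C\|\Delta\|^2$ for large $N$.

The residual $R_j=\xi_{j+1}-A_j\xi_j-B_j\vartheta$ satisfies $\|R_j\|\leq C(\|\xi_j\|^2+\|\vartheta\|^2)$. This follows from \eqref{eq:taylor} if $\xi_j$ and $\vartheta$ are small, and from boundedness otherwise. By \eqref{eq:green}, the sequence $\xi_j-\sum_{i=0}^{N-1}G(j,i+1)R_i$ solves the linearized dynamics. Expanding $h$ to first order and using that $K$ is bounded, we obtain $\Delta=\Delta^{\mathrm{lin}}+\Delta^{\mathrm{rem}}$. The first term lies in a subspace of dimension at most $Sn+d$ that depends only on the true trajectories. The second satisfies
\[
\sum_{s,j}\|\Delta_j^{\mathrm{rem},s}\|\leq C\|\Delta\|^2,\qquad\max_{s,j}\|\Delta_j^{\mathrm{rem},s}\|\leq C.
\]
In particular, both terms have norm at most $C\|\Delta\|$. Let $\Pi$ be the orthogonal projection onto the subspace. For small $\bar e$,
\[
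|\langle e,\Delta\rangle|\leq C\|\Pi e\|\,\|\Delta\|+C\bar e\|\Delta\|^2\leq\tfrac14\|\Delta\|^2+C\|\Pi e\|^2 .
\]
Since $J(X,\theta)-\|e\|^2=\|\Delta\|^2-2\langle e,\Delta\rangle$, optimality yields
\[
\|Y^*-Y^\circ\|^2\leq C\|\Pi e\|^2,\qquad W_N\leq\|Y'-Y^\circ\|^2\leq3W_N+C\|\Pi e\|^2 .
\]
Hoeffding's inequality, applied to an orthonormal basis of the subspace, and the Borel--Cantelli lemma give $\|\Pi e\|^2\leq C\bar e^2\log N$ for all large $N$. By Theorem~\ref{thm:pos}c), the terms $C\|\Pi e\|^2$ above are eventually at most $W_N/4$ if $\bar e$ is small. The triangle inequality now gives the claim.
\end{pf}

\section{Sufficient conditions for the rank condition}\label{sec:suff}

In this section, we give two settings in which the rank condition reduces to $d\geq Sk$. Throughout, Assumptions~\ref{ass:erg}--\ref{ass:pair} hold, $k\geq1$, and $\bar X\in\Xt^S$. For each record, define
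\begin{equation}\label{eq:Gamma}
\Gamma^s:=-\sum_{i\geq0}\bar G(0,i+1)\bar B_i=\sum_{i\geq0}\bar\Phi(0,i+1)\bar P_{i+1}\bar B_i .
\end{equation}
The series converges by \eqref{eq:green} and temperedness. Sums of this type are familiar from transversality conditions in one-dimensional dynamics \cite{Tsujii}. Together, the $\Gamma^s$ form a linear map $\Gamma$ from $\R^d$ to the $Sk$-dimensional space $\mathcal{V}=\prod_s\operatorname{range}\bar P_0^s$.

\begin{lem}\label{lem:rank}
Almost surely, the rank condition holds if and only if $\Gamma$ maps onto $\mathcal{V}$.
\end{lem}
\begin{pf}
For each record, $\Xi_0^s=0$ and $\Xi_{j+1}^s=\bar A_j\Xi_j^s+\bar B_j$. By \eqref{eq:green},
\[
\Xi_j^s=\bar\Phi(j,0)\Gamma^s+\sum_{i\geq0}\bar G(j,i+1)\bar B_i ,
\]
and the norm of the last sum is at most $e^{o(j)}$. If $\Gamma$ has rank less than $Sk$, then $s_{Sk}(\Xi_j)\leq e^{o(j)}$. Otherwise $s_{Sk}(\Xi_j)\geq e^{bj-o(j)}$, because $\bar\Phi(j,0)$ expands every vector in the range of $\bar P_0$ by at least $e^{bj}/\bar K_j$.
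\end{pf}

\subsection{Accessibility implies the rank condition}

\begin{prop}\label{prop:acc}
Suppose that for each $s$ there is a time $T$ at which $(\bar x_T^s,\Xi_T^s)$ has a density on $\mathbb{X}\times\R^{n\times d}$. If $d\geq Sk$, then the rank condition holds a.s.
\end{prop}

The hypothesis is satisfied if $\nu$ has a density, $f$ is real analytic, and the map $(u_0,\dots,u_{T-1})\mapsto(\bar x_T,\Xi_T)$ has a surjective derivative at one point. Indeed, the derivative is then surjective almost everywhere. This is a finite test on a single input sequence.

\begin{pf}
Let $\pi$ be a $k\times n$ matrix with the same kernel as $\bar P_T$. It can be chosen as a measurable function of $\bar x_T$ and $(u_j)_{j\geq T}$. Since $\pi\bar P_T=\pi$,
\[
\pi\bar\Phi(T,0)\Gamma^s=\pi\Xi_T^s+\sum_{i\geq T}\pi\bar\Phi(T,i+1)\bar B_i .
\]
Conditionally on $\bar x_T$ and $(u_j)_{j\geq T}$, the last sum is constant and $\Xi_T^s$ has a density. Hence the left-hand side has a density on $\R^{k\times d}$. The records are independent, so the stack of these matrices has a density on $\R^{Sk\times d}$ and a.s.\ has rank $Sk$. Lemma~\ref{lem:rank} completes the proof.
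\end{pf}

\subsection{Generic model structures}

Let the true dynamics $f^\circ$ map $\X\times\mathcal{U}$ into the interior of $\X$, and consider the additive model
\begin{equation}\label{eq:add}
f(x,u;\theta)=f^\circ(x,u)+\sum_{i=1}^d\theta_ig_i(x,u),\qquad\theta^\circ=0 .
\end{equation}
Here $\Theta$ is a closed ball, chosen so small that $\X$ remains invariant and the sum has norm at most $1/4$ on $\X\times\mathcal U$. We draw $g_1,\dots,g_d$ independently from the law of a smooth Gaussian random field with full support in $C(\X\times\mathcal{U},\R^n)$. A Fourier series with sufficiently large period and positive, rapidly decreasing variances is an example.

\begin{prop}\label{prop:gen}
Suppose that $\nu$ has no atoms and that the state is measured. For almost every $(g_1,\dots,g_d)$, the model \eqref{eq:add} satisfies Assumption~\ref{ass:id} and, if $d\geq Sk$, the rank condition holds a.s.
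\end{prop}
\begin{pf}
The support of $\mu\otimes\nu$ is infinite, so the $g_i$ are a.s.\ linearly independent on it. Let $g=(g_1,\dots,g_d)$. By Birkhoff's theorem, $\sum_{j<l}(g^\top g)(x_j^\circ,u_j)$ is positive definite for large $l$. Every trajectory of \eqref{eq:add} satisfies
\[
\|g(x_j^\circ,u_j)\theta\|\leq\|x_{j+1}-x_{j+1}^\circ\|+C\|x_j-x_j^\circ\|
\]
for some constant $C$. Since the state is measured, Assumption~\ref{ass:id} follows.

The trajectories $\bar z^s$ do not depend on $g$, so we may fix them. The $i$th column of $\Gamma$ is $\mathcal{L}g_i$, where the bounded linear operator $\mathcal{L}:C(\X\times\mathcal{U},\R^n)\to\mathcal{V}$ is given by
\[
(\mathcal{L}\varphi)^s=\sum_{j\geq0}\bar\Phi^s(0,j+1)\bar P^s_{j+1}\varphi(\bar x_j^s,u_j^s).
\]
Almost surely, all inputs $u_j^s$ are distinct. Take uniformly bounded bump functions $\varphi$ with value $v$ at $(\bar x^s,u_0^s)$ and supports shrinking to this point. By dominated convergence, $\mathcal{L}\varphi$ tends to the vector whose $s$th component is $(\bar A_0^s)^{-1}\bar P_1^sv$ and whose other components vanish. These vectors span $\mathcal{V}$, so $\mathcal{L}$ is onto. The columns of $\Gamma$ are therefore independent non-degenerate Gaussian vectors in $\mathcal{V}$, and they span $\mathcal{V}$ a.s.\ if $d\geq Sk$. Fubini's theorem and Lemma~\ref{lem:rank} give the claim.
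\end{pf}

Combining these propositions with Theorems~\ref{thm:pos} and \ref{thm:neg} and with \eqref{eq:EW} yields the threshold.

\begin{cor}[Parameter threshold]\label{cor:thr}
Let Assumptions~\ref{ass:erg}--\ref{ass:pair} hold with $k\geq1$, let $\bar X\in\Xt^S$, and let the disturbance have bounded energy. Consider either a model satisfying Assumption~\ref{ass:id} and the density hypothesis of Proposition~\ref{prop:acc}, or almost any model in the setting of Proposition~\ref{prop:gen}. Then, a.s., the average turnpike property holds if and only if $d\geq Sk$. If $\mathbb{E}K^\gamma<\infty$ for some $\gamma>0$, the same is true of the logarithmic turnpike property.
\end{cor}

\section{Examples}\label{sec:ex}

\paragraph{An expanding map with polynomial input nonlinearity.}
On $\X=\R/\mathbb{Z}$, consider
\[
x^+=2x+\theta_1+\theta_2u+\dots+\theta_du^{d-1},\qquad y=(\cos2\pi x,\ \sin2\pi x).
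\]
Let the inputs be uniform on the unit interval, $\Theta=\{\theta:\|\theta-\theta^\circ\|_1\leq1/4\}$, and $e=0$. The two-point motion preserves Lebesgue measure. Its transition operator sends each Fourier mode to a multiple of the mode with doubled frequency, so it is ergodic. Thus Assumptions~\ref{ass:erg}--\ref{ass:pair} hold with $k=1$, $\chi_1=\log2$, $K\equiv1$, and $D=2$. Assumption~\ref{ass:id} follows as in the proof of Proposition~\ref{prop:gen}.

The $s$th row of $\Gamma$ is $\sum_{j\geq0}2^{-j-1}(1,u_j^s,\dots,(u_j^s)^{d-1})$. For $S\leq d$, the determinant of the first $S$ columns is a polynomial in $(u_0^1,\dots,u_0^S)$. Its part of highest degree is a non-zero multiple of the Vandermonde determinant, so the rank condition holds a.s. Finally, the output distances depend on the initial states only through $\bar X-X_0^\circ$, whose law does not depend on $\bar X$. By \eqref{eq:sharp} and Theorem~\ref{thm:neg}, for \emph{every} $\bar X$, including zero, we have a.s.
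\[
E_N\sim S\log_2N\quad\text{if }S\leq d,\qquad\quad\liminf_{N\to\infty}E_N/N>0\quad\text{if }S>d .
\]
One additional record thus turns logarithmic into linear growth.

\paragraph{Alternating shears.}
On the two-dimensional torus, consider the area-preserving Pierrehumbert system
\[
x_1^+=x_1+\lambda\sin2\pi(x_2-u_1),\qquad x_2^+=x_2+\lambda\sin2\pi(x_1^+-u_2),
\]
with $\lambda>0$ and inputs uniform on the unit square. It is not uniformly hyperbolic, since suitable inputs keep its Jacobian near the identity for arbitrarily long times. Blumenthal, Coti Zelati, and Gvalani \cite{BCG} proved that its top Lyapunov exponent is positive and that its one-point chain and its off-diagonal two-point chain are uniquely ergodic. Hence Assumptions~\ref{ass:erg}--\ref{ass:pair} hold with $k=1$. Take noise-free data with measured state, typical initial states, and almost any model \eqref{eq:add}. By Corollary~\ref{cor:thr}, the average turnpike property then holds exactly when $d\geq S$.

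\section{Conclusion}

We studied SEM with fixed initial states for smooth hyperbolic systems under ergodicity conditions. For identifiable models and noise-free data, a single positive Lyapunov exponent destroys the cumulative turnpike property. Turnpike behavior nevertheless survives on average when the parameters can act on all unstable directions of all records, and it fails when there are fewer parameters than such directions. In the uniformly hyperbolic case, the cumulative discrepancy in the first situation is logarithmic in the record length.

The results describe global minimizers. Since the sensitivities grow exponentially, we make no claim that gradient methods find them. We have also assumed that the model class contains the true system and that the number of records is fixed. Model mismatch, zero exponents, and the exact constant in \eqref{eq:sharp} for unequal positive exponents remain open.

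\appendix

\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

The proof has three steps:
\begin{itemize}
\itemsep=-0.3ex
\item the two trajectories frequently meet in a favorable position (Lemma~\ref{lem:meet});
\item at such a meeting, a small parameter change joins them, which gives a) and b) (Lemma~\ref{lem:steer});
\item an admissible parameter change has no effect at earlier times, which gives c) (Lemma~\ref{lem:low}).
\end{itemize}

Let $a\in(b,\chi_k)$ and $\eps\in(0,b/6)$ be rational; if $k=0$, take $a=b$ instead. Let $H$ be the maximum of $K$ and the first supremum in \eqref{eq:met}, and let $H_j=H(\tau^jz)$. Since $H$ is tempered, there is $L\geq1$ such that
\[
\Omega_L:=\{z\mid H_j\leq Le^{\eps|j|}\text{ for all }j\in\mathbb{Z}\}
\]
has probability at least $1/2$. We call $t$ a \emph{$\delta$-meeting time} if
\[
\tau^tz,\ \tau^t\bar z\in\Omega_L,\qquad\|x_t^\circ-\bar x_t\|\leq\delta,\qquad\|P_t-\bar P_t\|\leq1/2 .
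\]

\begin{lem}[Meeting times]\label{lem:meet}
Let Assumptions~\ref{ass:erg}--\ref{ass:pair} hold. Almost surely, $T^{-1}\sum_{j<T}\|\bar y_j-y_j^\circ\|^2\to D$. Moreover, a.s.\ for all $a,\eps$ as above and all $\delta>0$, the interval $[T,(1+\eps)T]$ contains a $\delta$-meeting time for all large $T$.
\end{lem}
\begin{pf}
Consider a continuous function of $(x_j^\circ,\bar x_j,u_j,\dots,u_{j+l})$. Subtracting its integral over the inputs leaves bounded martingale differences along each residue class of $j$ modulo $l+1$. By the strong law for martingales and Assumption~\ref{ass:pair}, its time average converges a.s.\ to its integral with respect to $\mu_2\otimes\nu^{l+1}$. This proves the first claim.

It also shows that the time average of $\varphi(\tau^jz)\varphi(\tau^j\bar z)$ converges a.s.\ to a constant if $\varphi$ is continuous and depends on finitely many coordinates. Any indicator function can be approximated in $L^1$ by such functions with values between zero and one. Birkhoff's theorem, applied to $z$ and $\bar z$ separately, controls the time average of the approximation error. Convergence to a constant therefore holds for indicator functions as well.

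It suffices to consider rational $\delta$. Since $\|P_0\|\leq L$ on $\Omega_L$, we can partition $\Omega_L$ into measurable cells $\Omega^1,\dots,\Omega^M$ on each of which $x^\circ_0$ varies by at most $\delta$ and $P_0$ by at most $1/2$. The times $t$ at which $\tau^tz$ and $\tau^t\bar z$ lie in the same cell are $\delta$-meeting times, and they have an a.s.\ constant asymptotic frequency. Given $U$, the processes $z$ and $\bar z$ are independent and identically distributed. By the Cauchy--Schwarz inequality, the probability of lying in the same cell at time $t$ is
\[
\mathbb{E}\sum_{i=1}^M\Prob(\tau^tz\in\Omega^i\mid U)^2\geq\frac1M\,\Prob(\Omega_L)^2\geq\frac1{4M}.
\]
By dominated convergence, the frequency is positive. A set of integers with positive asymptotic frequency meets $[T,(1+\eps)T]$ for all large $T$.
\end{pf}

\begin{lem}[Steering]\label{lem:steer}
Statements a) and b) of Theorem~\ref{thm:pos} hold.
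\end{lem}
\begin{pf}
We first prove b). By Lemma~\ref{lem:rank}, $\Gamma$ is onto.

\emph{Choice of constants.} Let $C_1\geq1$ be the constant in \eqref{eq:west} below, which depends only on $a$, $b$, and $c_0$. Put $\alpha=1/(18C_1L^2)$, $\delta=\alpha/(4L)$, and
\[
T=\Big\lceil\frac{\log N+4\Lambda_N}{2(a-5\eps)}\Big\rceil,\quad K^*=e^{\eps T+\Lambda_N},\quad\rho=e^{-(a-2\eps)T},\quad\beta=C_1K^*\rho .
\]
Then $e^{\eps T}(K^*)^2\rho\leq N^{-1/2}$, and hence
\begin{equation}\label{eq:small}
\rho\leq\beta\leq C_1e^{-\eps T}N^{-1/2},\qquad e^{\eps T}\beta^2=o(\rho).
\end{equation}
Note that $T\to\infty$ and $T=o(N)$. For large $N$, we thus have $\beta^2\leq\rho\leq\alpha^2$ and, by temperedness, $\bar H_j\leq e^{\eps T}$ for $j\in[0,2T]$. Moreover, each record has a $\delta$-meeting time $t=t^s\in[T,(1+\eps)T]$, and $t<N$. Let $\Gamma_N$ be obtained by truncating each series \eqref{eq:Gamma} to $i<t^s$. It maps into $\mathcal{V}$ and converges to $\Gamma$. For large $N$, it therefore has a right inverse $\Gamma_N^\dagger:\mathcal{V}\to\R^d$ whose norm is bounded in $N$.

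\emph{A fixed-point problem.} We look for a parameter $\theta^\circ+\vartheta$ and, for each record, a trajectory of the form $\bar x_j+\xi_j$ on $[0,t]$ and $x_j^\circ+\zeta_j$ on $[t,N]$. Given $(\vartheta,\xi,\zeta)$, let $\bar R_j$ and $R_j$ be the corresponding remainders in \eqref{eq:taylor}, and define
\begin{gather*}
\bar w_j=\sum_{i=0}^{t-1}\bar G(j,i+1)(\bar B_i\vartheta+\bar R_i),\qquad
w_j=\sum_{i=t}^{N-1}G(j,i+1)(B_i\vartheta+R_i),\\
v=(I+\bar P_t-P_t)^{-1}(x_t^\circ-\bar x_t-\bar w_t+w_t).
\end{gather*}
The inverse exists and has norm at most two. Consider the continuous map
\begin{align}
\xi_j^+&=\bar\Phi(j,t)\bar P_tv+\bar w_j,\qquad\zeta_j^+=-\Phi(j,t)(I-P_t)v+w_j,\label{eq:fp1}\\
\vartheta^+&=\Gamma_N^\dagger\Big(\bar\Phi(0,t)\bar P_tv+\sum_{i=0}^{t-1}\bar G(0,i+1)\bar R_i\Big)_{s\in[1,S]}.\label{eq:fp2}
\end{align}
The argument of $\Gamma_N^\dagger$ lies in $\mathcal{V}$. At a fixed point, both pieces satisfy the model dynamics by \eqref{eq:green}. They agree at time $t$, since the definition of $v$ gives $\xi_t-\zeta_t=x_t^\circ-\bar x_t$. Finally, $(\xi_0^s)_s$ equals the argument of $\Gamma_N^\dagger$ in \eqref{eq:fp2} minus $\Gamma_N\vartheta$, which is zero. A fixed point is therefore a model trajectory starting from $\bar X$.

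\emph{An invariant set.} Let $\omega_j=e^{-3a(t-j)/4}$ for $j\leq t$ and $\omega_j=e^{-3b(j-t)/4}$ for $j\geq t$. We show that the map preserves the compact convex set
\begin{equation}\label{eq:set}
\|\vartheta\|\leq\rho,\qquad\|\xi_j\|\leq\alpha\omega_j+\beta,\qquad\|\zeta_j\|\leq\alpha\omega_j+\beta .
\end{equation}
On this set, $\bar B_i\vartheta+\bar R_i$ and $B_i\vartheta+R_i$ have norm at most $2c_0\alpha^2\omega_i^2+4c_0\rho$. In addition to \eqref{eq:green}, we have $\|\bar G(j,i)\|\leq\bar H_ie^{-a(i-j)}$ for $j<i$. Since $t$ is a meeting time, $H_i$ and $\bar H_i$ are at most $Le^{\eps|i-t|}$. Thus $H_{i+1}\omega_i^2$ and $\bar H_{i+1}\omega_i^2$ are at most $Le^{\eps}\omega_i$. Summing geometric series gives
\begin{equation}\label{eq:west}
\|\bar w_j\|,\ \|w_j\|\leq C_1(L\alpha^2\omega_j+K^*\rho),\qquad
\|\bar w_t\|,\ \|w_t\|\leq C_1L(\alpha^2+\rho),
\end{equation}
where $j\in[0,t]$ for $\bar w_j$ and $j\in[t,N]$ for $w_j$. For the terms containing $\rho$, we used $\bar H_i,K_i\leq K^*$ in the first estimate and the bound $Le^{\eps|i-t|}$ in the second. It follows that $\|v\|\leq2\delta+8C_1L\alpha^2$. The terms containing $v$ in \eqref{eq:fp1} have norm at most $L\omega_j\|v\|$. Hence
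\[
\|\xi_j^+\|,\ \|\zeta_j^+\|\leq(2L\delta+9C_1L^2\alpha^2)\,\omega_j+\beta=\alpha\omega_j+\beta .
\]
In \eqref{eq:fp2}, we use $\|\bar R_i\|=O(\omega_i^2+\beta^2)$ and $e^{-ai}\omega_i^2=e^{-at}e^{-a(t-i)/2}$. Together with \eqref{eq:small}, this gives
\[
\|\vartheta^+\|=O\big(e^{\eps T}(e^{-aT}+\beta^2)\big)=o(\rho).
\]
For large $N$, Brouwer's theorem therefore yields a fixed point in \eqref{eq:set}, and $\theta^\circ+\vartheta\in\Theta$.

\emph{The cost.} For $j<t$, the squared output error of this trajectory is $\|\bar y_j-y_j^\circ\|^2+O(\omega_j+\beta)$. For $j\geq t$, it is $O(\omega_j^2+\beta^2)$. By \eqref{eq:small}, both $T\beta$ and $N\beta^2$ are bounded. Lemma~\ref{lem:meet} now gives
\[
W_N\leq(SD+o(1))(1+\eps)T .
\]
Letting $a\to\chi_k$ and $\eps\to0$ proves b).

For a), we have $P_j=\bar P_j=0$. Choose one $\delta$-meeting time for each record, independently of $N$. Set $\vartheta=0$ and $\rho=\beta=0$, and omit \eqref{eq:fp2}. The condition $\xi_0=0$ now holds automatically, and the same estimates yield a fixed point. Hence $\|\bar x_j-x_j^\circ\|\leq\alpha\omega_j$ for all $j\geq t$, which proves a).
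\end{pf}

\begin{lem}[Logarithmic lower bound]\label{lem:low}
Statement c) of Theorem~\ref{thm:pos} holds.
\end{lem}
\begin{pf}
Apply Theorem~\ref{thm:neg}, whose proof is independent of this appendix, to a single record with $q=0$ and $\sigma\equiv(\bar x,\theta^\circ)$. Together with Lemma~\ref{lem:meet}, this gives $D>0$.

For the lower bound, it suffices to consider a sequence of $N$ along which $W_N=O(\log N)$. Let $\theta^\circ+\vartheta$ attain $W_N$. By Lemma~\ref{lem:id}, $\|\vartheta\|^2=O(N^{-1}\log N)$. Fix $\eps>0$ and let $T=\lfloor\log N/(2\chi_1+12\eps)\rfloor$. For large $N$, temperedness in \eqref{eq:met} gives $\|\bar\Phi(j,i)\|\leq e^{\eps T+(\chi_1+\eps)(j-i)}$ for $0\leq i\leq j\leq T$. Write the model trajectory as $\bar x_j+\xi_j$. We claim that
\[
\|\xi_j\|\leq\|\vartheta\|\,e^{2\eps T+(\chi_1+\eps)j}\leq e^{-2\eps T},\qquad j\in[0,T].
\]
The second inequality follows from the choice of $T$. If the first holds for all $i<j$, then $\|\bar B_i\vartheta+\bar R_i\|\leq3c_0\|\vartheta\|e^{(\chi_1+\eps)i}$ for these $i$. Hence
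\[
\|\xi_j\|=\Big\|\sum_{i<j}\bar\Phi(j,i+1)(\bar B_i\vartheta+\bar R_i)\Big\|\leq3c_0T\|\vartheta\|\,e^{\eps T+(\chi_1+\eps)j},
\]
and the claim follows by induction once $3c_0T\leq e^{\eps T}$. Consequently,
\[
W_N\geq\sum_s\sum_{j\leq T}\|\bar y_j^s-y_j^{\circ,s}\|^2-o(1)=(SD+o(1))\,T .
\]
Letting $\eps\to0$ gives the lower bound.

Finally, suppose that the cardinality turnpike property holds for noise-free data. As the outputs are bounded, $W_N/N\to0$, so the optimal parameters converge to $\theta^\circ$ by Lemma~\ref{lem:id}. For each fixed $j$, the discrepancy then converges to $\|\bar y_j-y_j^\circ\|$. By Lemma~\ref{lem:meet}, infinitely many of these limits exceed $\sqrt D/2$, which is a contradiction. The cumulative property is stronger and hence fails as well.
\end{pf}

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

We count the essentially different trajectories that $q$ decision variables can produce, and we bound the volume of the true initial states that each of them can follow. Both estimates use Yomdin's method \cite{Yomdin}. Its use for volume bounds of the second kind goes back to Kozlovski \cite{Kozlovski}.

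Let $Q$ be the closed unit cube in $\R^q$. For a $C^r$ map $g$ on $Q$, write $\|g\|_r=\max_{1\leq i\leq r}\sup\|D^ig\|$. We use two facts about a compact semialgebraic subset of a unit cube that has dimension at most $q$. First, it is the union of the images of at most $C$ maps $\psi$ defined on $Q$ with $\|\psi\|_r\leq1$. This is the Yomdin--Gromov algebraic lemma \cite{Gromov,Burguet}. Second, it has at most $C$ connected components \cite{YC}. In both statements, $C$ depends only on $r$, the ambient dimension, and the number and degrees of the defining polynomials.

Put $n'=Sn+d$ and $\phi_q(A)=\prod_{i\leq q}\max\{1,s_i(A)\}$. The following lemma combines Yomdin's basic step with a covering estimate of the type found in \cite{YC}.

\begin{lem}[Reparametrization]\label{lem:yomdin}
Let $q\leq n'$ and $r\geq2$. There is a constant $C=C(n',r)$ with the following property. Let $g=A\gamma+\varrho$, where $A\in\R^{n'\times n'}$ and $\gamma,\varrho:Q\to\R^{n'}$ satisfy $\|\gamma\|_r,\|\varrho\|_r\leq1$. Call a $C^r$ map $\psi:Q\to Q$ a chart if $\|g\circ\psi\|_r\leq1$. Then:
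\begin{enumerate}[(i)]
\item the preimage under $g$ of any ball of radius $n'+1$ is covered by the images of at most $C(1+\|A\|)^{q/r}$ charts;
\item $Q$ is covered by the images of at most $C(1+\|A\|)^{q/r}\phi_q(A)$ charts.
\end{enumerate}
\end{lem}
\begin{pf}
The case $q=0$ is trivial. Otherwise, divide $Q$ into at most $C(1+\|A\|)^{q/r}$ cubes of side at most $(1+\|A\|)^{-1/r}$, and rescale each of them to $Q$. On each cube, Taylor's theorem gives $g=A\pi+\varrho'$, where $\pi$ is a polynomial of degree less than $r$ with $\sup_Q\|\pi\|\leq C$, and $\|\varrho'\|_r\leq C$.

For a unit cube $\mathcal{B}\subset\R^{n'}$, apply the algebraic lemma to $\{(t,A\pi(t))\mid t\in Q,\ A\pi(t)\in\mathcal{B}\}$. This covers $(A\pi)^{-1}(\mathcal{B})$ by at most $C$ maps $\psi$ with $\|\psi\|_r\leq1$ and $\|A\pi\circ\psi\|_r\leq1$. By the chain rule, $\|g\circ\psi\|_r\leq C$, and a further subdivision of the domain turns each $\psi$ into at most $C$ charts. Since $\varrho'$ varies by at most $C$, statement (i) follows.

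For (ii), it remains to cover $\mathcal{P}=A\pi(Q)$ by $C\phi_q(A)$ unit cubes. The set $\mathcal{P}$ lies in a box with sides $Cs_i(A)$. Take a unit grid aligned with this box. The projection of $\mathcal{P}$ onto any $q+1$ coordinates is a null set. We can therefore translate the grid so that $\mathcal{P}$ misses all grid planes of codimension greater than $q$. At most $C\phi_q(A)$ grid planes of codimension $0,\dots,q$ meet the box. Each of them meets $\mathcal{P}$ in at most $C$ connected components, since this holds for its preimage in $Q$.

If a closed grid cube meets $\mathcal{P}$, consider a face of minimal dimension that meets $\mathcal{P}$, possibly the cube itself. Its relative boundary misses $\mathcal{P}$. Its relative interior thus contains an entire component of the intersection of $\mathcal{P}$ with the plane of that face. Each component arises in this way from at most $2^{n'}$ cubes, which proves (ii).
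\end{pf}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\emph{Step 1: constants.} Let $\Sigma=S(\chi_1+\dots+\chi_k)$, and let $c_1\geq1$ satisfy $\|\partial_xf\|\leq e^{c_1}$ on $\X\times\mathcal{U}\times\Theta$. We use a small $\eta>0$, a large $r$, and a large block length $\ell$, all of which are fixed in Step 5. Below, $c_2$ depends only on $c_1$ and $n'$, $C$ depends only on $n'$ and $r$, and $C_*$ is independent of $N$.

Regard $Z=(X,\theta)\in\mathcal{M}:=\X^S\times\Theta$ as an extended state, and let $F_j$ be its transition map from time $j$ to time $j+\ell$. Multiply the parameter coordinates by a large constant, depending on $\ell$, so that on $\mathcal{M}$ the derivative of the state part of $F_j$ with respect to $\theta$ has norm at most one. Then $1+\|DF_j\|\leq3e^{c_1\ell}$ on $\mathcal{M}$.

Call $(X,\theta^\circ)\in\mathcal{M}$ \emph{regular at time $j$} if, for every record, the $\ell$-step state Jacobian from $x^s$ at time $j$ has singular values $s_i\leq e^{\ell(\chi_i+\eta)}$, $i\in[1,n]$. Since $q<Sk$, the $q$ largest exponents of the stacked system sum to at most $\Sigma-\chi_k$. At a regular point, therefore,
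\begin{equation}\label{eq:phi}
\phi_q(DF_j)\leq2^qe^{\ell(\Sigma-\chi_k+q\eta)}.
\end{equation}
For large $\ell$, the true extended state $Z_j^\circ$ is regular with probability greater than $1-\eta/4$.

Call a map $\gamma$ from a unit cube of dimension at most $n'$ into the extended state space a \emph{patch} if $\|\gamma\|_r\leq\delta$. Its image has diameter at most $n'\delta$. If a patch comes within distance $\delta$ of a point $Z\in\mathcal{M}$, then in local coordinates
\[
\delta^{-1}F_j\circ\gamma=DF_j(Z)\,(\delta^{-1}\gamma)+\varrho,\qquad\|\varrho\|_r=O(\delta),
\]
uniformly in $Z$ and the inputs. We fix $\delta$ so small that $\|\varrho\|_r\leq1$, which makes Lemma~\ref{lem:yomdin} applicable. We also require $(n'+1)\delta<1/4$ and that the image of $F_j\circ\gamma$ have diameter less than $1/4$. In local coordinates, this image then meets at most one copy of any ball of radius $(n'+1)\delta$.

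\emph{Step 2: from outputs to states.} Let $Z_j(t)$ be the trajectory starting at $\sigma(t)$. Apply Lemma~\ref{lem:id} with $\eta/8$, Markov's inequality, and Birkhoff's theorem. They provide $c>0$, independent of $\sigma$, such that the following holds a.s.\ for large $N$. If
\begin{equation}\label{eq:track}
\sigma(t)\in\mathcal{M}\quad\text{and}\quad\|Y(\sigma(t))-Y^\circ\|^2\leq cN,
\end{equation}
then all but $\eta N/2$ times $j\in[0,N]$ satisfy
\begin{equation}\label{eq:good}
\|Z_j(t)-Z_j^\circ\|\leq\delta\quad\text{and}\quad Z_j^\circ\text{ is regular at time }j.
\end{equation}
Let $M=\lfloor N/\ell\rfloor$. By the pigeonhole principle, there are $j_0\in[0,\ell-1]$ and $I\subseteq[0,M-1]$ with $\#I\geq(1-\eta)M$ such that \eqref{eq:good} holds at $j_i:=j_0+i\ell$ for all $i\in I$. Moreover, a.s.\ for large $N$, the definition of the exponents gives
\begin{equation}\label{eq:jac}
\prod_{i\leq Sk}s_i\big(\partial X^\circ_{j_M}/\partial X_0^\circ\big)\geq e^{M\ell(\Sigma-\eta)} .
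\end{equation}

Now fix the inputs, $\sigma$, $j_0$, and $I$, and regard $X_0^\circ\in\X^S$ as a variable. Consider all pairs $(X_0^\circ,t)$ with $\sigma(t)\in\mathcal{M}$ that satisfy \eqref{eq:jac}, and \eqref{eq:good} at every $j_i$ with $i\in I$. Let $\mathcal{E}$ and $\mathcal{T}$ be the projections of this compact set onto its two components. We bound the Lebesgue measure of $\mathcal{E}$.

\emph{Step 3: counting model trajectories.} Cover $Q$ by $C_*$ affine maps $\psi$ such that $Z_{j_0}\circ\psi$ is a patch. Suppose that $\mathcal{T}$ is covered by maps $\psi$ for which $Z_{j_i}\circ\psi$ is a patch. Discard those that miss $\mathcal{T}$, and compose the others with the charts from Lemma~\ref{lem:yomdin}(ii). This gives a cover with the same property at time $j_{i+1}$. If $i\in I$, each retained patch comes within $\delta$ of a regular point, and we use \eqref{eq:phi}. Otherwise we use $\phi_q(DF_{j_i})\leq(3e^{c_1\ell})^q$. After $M$ steps, the number of maps is at most
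\begin{equation}\label{eq:count}
C_*C^M\exp\big(M\ell\,[\Sigma-\chi_k+c_2(\eta+1/r)]\big).
\end{equation}
The images of successive maps are nested. On the image of a final map, each $Z_{j_i}$ therefore varies by at most $n'\delta$. Hence $\mathcal{E}$ is covered by at most \eqref{eq:count} tubes of the form
\[
\{X_0^\circ\mid\|Z_{j_i}^\circ-p_i\|\leq(n'+1)\delta\text{ for all }i\in I\}
\]
with fixed points $p_i$.

\emph{Step 4: the volume of a tube.} Identify $\X^S$ with a bounded subset of $\R^{Sn}$. By \eqref{eq:jac} and the Cauchy--Binet formula, at each point of $\mathcal{E}$ there is a coordinate plane of dimension $Sk$ along which $X_0^\circ\mapsto X_{j_M}^\circ$ expands volume by at least $C^{-1}e^{M\ell(\Sigma-\eta)}$. Fix a tube, such a plane, and an affine slice parallel to that plane. Let $\mathcal{E}'$ be the set of points of $\mathcal{E}$ in the tube and the slice at which this expansion occurs.

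Repeat the construction of Step 3 in dimension $Sk$, with the slice in place of $Q$ and $\mathcal{E}'$ in place of $\mathcal{T}$. If $i+1\in I$, only the preimage of the ball around $p_{i+1}$ needs to be covered, and we use Lemma~\ref{lem:yomdin}(i). In the remaining steps, of which there are at most $\eta M+1$, we use (ii). This covers $\mathcal{E}'$ by at most
\[
C_*C^M\exp\big(c_2M\ell(\eta+1/r)\big)
\]
maps $\psi$ for which $X_{j_M}^\circ\circ\psi$ has derivative of norm at most $\delta\leq1$. By the chain rule, $|\det D\psi|\leq Ce^{-M\ell(\Sigma-\eta)}$ on $\psi^{-1}(\mathcal{E}')$. Each $\psi$ thus covers a part of $\mathcal{E}'$ whose volume in the slice is at most this number. The constants do not depend on the slice or the tube. Integrating over the slices and summing over the coordinate planes, we find that the part of $\mathcal{E}$ in one tube has measure at most
\begin{equation}\label{eq:vol}
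C_*C^M\exp\big(M\ell\,[-\Sigma+\eta+c_2(\eta+1/r)]\big).
\end{equation}

\emph{Step 5: conclusion.} There are at most $\ell2^M$ choices of $(j_0,I)$. By \eqref{eq:count} and \eqref{eq:vol}, the union of the corresponding sets $\mathcal{E}$ has measure at most
\[
C_*C^M\exp\big(M\ell\,[-\chi_k+\eta+2c_2(\eta+1/r)]\big).
\]
Choose $\eta$ and $r$ so that the square bracket is at most $-\chi_k/2$. Then choose $\ell$ as large as required in Step 1 and so that $C\leq e^{\ell\chi_k/4}$. The bound becomes $C_*e^{-M\ell\chi_k/4}$, which is summable over $N$. By the Borel--Cantelli lemma, Lebesgue-almost every $X_0^\circ$ belongs to this union for only finitely many $N$. Since the conditional law of $X_0^\circ$ has a density, the same is true a.s. By Step 2, a.s.\ no $t$ satisfies \eqref{eq:track} once $N$ is large, which proves the theorem.
\end{proof}

\end{document}
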